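# When Can a Streaming Sample Correct Attrition Bias? Quantile Effects without Smoothness of the Selection Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a stream of meter readings is enough to remove attrition bias from a quantile treatment effect. The exit hazard may be any bounded measurable function of the date and the current reading. The outcome has a regular marginal density and may depend on the stream in any way. The stream need not be Markov or finite dimensional, and its law is known up to a density bounded above and away from zero. For every such law, uniformly consistent estimation is possible if and only if averaging along the stream is a compact operator from $L^\infty$ to $L^1$. A corrected weighting estimator is root-$N$ consistent and uniformly asymptotically Gaussian whenever two readings at random dates have finite mean square contingency. If persistence is spread evenly over households and states, a rate $N^{-a}$ with $0<a\le1/2$ is attainable exactly when the canonical correlations of the two readings are $O(j^{-a})$. For $d$-dimensional reflected fractional Brownian streams with individual effects and Hurst index $H$, the minimax rate is $N^{-\min\{1/2,\,1/(1+Hd)\}}$. For these streams we also bound the cost of having finitely many readings, so that the reading at exit is never seen.

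## 1. Introduction

Random assignment balances an experiment on its first day. Hausman and Wise (1979) showed that the balance is lost when subjects leave because of the variable being studied. Harding and Lamarche (2018) observed that modern experiments offer a new remedy. A meter produces a *streaming sample* up to the moment of exit, and these readings can stand in for the refreshment sample of Hirano, Imbens, Ridder and Rubin (2001). Their weighted quantile estimator uses a known link function and assumes that a nearby reading gives exactly the same retention probability as the missing one. They note that a nonparametric first step would need smoothness and a fourth-root rate.

Restrictions of this kind are usual. Weighting methods assume a parametric or smooth selection equation (Robins and Rotnitzky 1992; Hirano, Imbens and Ridder 2003; Firpo 2007). Among recent contributions, Díaz (2026) requires product rates for the nuisance estimators, and Aue, Hörmann and Ofner (2026) use a Gauss–Markov model. There is a good reason for such conditions. Robins and Ritov (1997) proved that, with a continuous baseline covariate, uniformly consistent estimation is impossible if neither the selection equation nor the outcome equation is restricted.

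This paper determines when a stream overcomes that impossibility. We let the hazard be a bounded measurable function of the date and the current reading, and we leave the relation between the stream and the outcome unrestricted. The law of the stream lies within a bounded factor of an arbitrary known reference law.

We make three contributions. First, we give a necessary and sufficient condition for uniform consistency, with upper and lower risk bounds that hold for every reference law. Second, we construct a root-$N$, asymptotically Gaussian estimator under a condition on pairs of readings. For scalar readings with continuous distributions, it is enough that the copula density of two readings be square integrable on average over pairs of dates. Under an evenness condition, we characterize exactly which polynomial rates are attainable. Third, we obtain the minimax rate for fractional streams with individual effects, and we treat unknown drifts and finitely many readings.

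The estimator builds on second-order corrections (Bickel and Ritov 1988; Robins et al. 2017) and on the use of separate subsamples for separate nuisance functions (Newey and Robins 2018). Those papers and the lower bounds of Robins et al. (2009) work with smoothness classes. The critical dimension $N^2$ also appears in Kong and Valiant (2018). Our lower bound combines the second-order scores of Bhattacharyya (1946) with Gaussian interpolation (Price 1958) and a self-bounding device familiar from proofs of Grothendieck's inequality (see Pisier 2012). That irregular paths smooth the functions integrated along them is well known (Geman and Horowitz 1980; Catellier and Gubinelli 2016).

Section 2 presents the model, the estimator and the general theory. Section 3 applies the theory to streams with individual effects, and Section 4 concludes. Proofs are in the Appendix.

## 2. The Model and the Estimator

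### 2.1. Background

Consider one arm of an experiment with $N\ge5$ independent and identically distributed households. Each has a stream $X=(X_t)_{0\le t\le1}$, which is right continuous with left limits in a Polish space. A reading may include consumption and time-varying covariates. The *state* at date $t$ is $Z_t=(t,X_t)$.

An outcome $Y$ is recorded at date 1. It has distribution function $F$ and $\tau$-quantile $q$, where $\tau\in(0,1)$. The quantile treatment effect $\delta(\tau)$ is the difference between the values of $q$ in two independent arms. Upper bounds for the arms add, and lower bounds carry over by holding one arm fixed, so we study $q$. Fix known constants $M\ge2$ and $\Lambda>0$.

**ASSUMPTION 1.** *$Y$ takes values in $[0,1]$. Its marginal density lies in $[1/M,M]$ and has Lipschitz constant at most $M$.*

### 2.2. Attrition

Let $D$ be the exit date and $s=1\{D>1\}$. We observe $D\wedge1$, $s$, $sY$ and the stream before exit. For a leaver, the exit state is $Z^*=(D,X_{D-})$.

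**ASSUMPTION 2.** *For some measurable $\lambda$ with values in $[0,\Lambda]$,*
$$P(D>t\mid X,Y)=\exp\Big(-\int_0^t\lambda(Z_u)\,du\Big),\qquad 0\le t\le1 .$$

**ASSUMPTION 3.** *The law of $X$ has a density in $[1/M,M]$ with respect to a known law $P_0$.*

Assumption 2 is a continuous-time version of Hausman–Wise selection on the current response, with no link function and no continuity. Individual effects may cause attrition through the readings. Anticipation of future shocks is excluded. Assumption 3 lets us pose the question separately for each $P_0$, and Section 3 relaxes it.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. The minimax risk is
$$R_N=\inf_{\hat q}\sup_{P\in\mathcal P}E_P|\hat q-q| .$$
Constants hidden in $\lesssim$ depend only on $(\tau,M,\Lambda)$, and in Section 3 also on $(H,d)$.

### 2.3. Identification and Persistence

Let $\rho$ be the law under $P_0$ of the state at a uniformly distributed date. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$. A household's observed occupation measure and cumulative hazard are
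$$\mu(\varphi)=\int_0^{D\wedge1}\varphi(Z_t)\,dt,\qquad A=\mu(\lambda).$$

**PROPOSITION 1.** *Under Assumptions 2 and 3, $E\mu$ has a $\rho$-density $\nu$ with values in $[e^{-\Lambda}/M,M]$. For bounded $\varphi$ and $f$,*
$$E[(1-s)\varphi(Z^*)]=\langle\varphi,\lambda\nu\rangle,\qquad E[se^Af(Y)]=Ef(Y).\tag{2.1}$$

Thus $\lambda$ and $q$ are identified, by the classical weighting argument. Whether $q$ can be estimated uniformly depends on the averaging operator
$$(K\varphi)(X)=\int_0^1\varphi(Z_t)\,dt .$$
For a kernel $k\in L^2(P_0\otimes\rho)$ with norm $\|k\|_2$, define
$$\|K-k\|_\square=\sup_{|\varphi|\le1}E_0\big|(K\varphi)(X)-\langle k(X,\cdot),\varphi\rangle\big|,\qquad 
\omega(x)=\inf_k\Big\{\|K-k\|_\square+\frac{\|k\|_2}{x}\Big\},$$
where $E_0$ is expectation under $P_0$. The first quantity is a form of the cut norm of Frieze and Kannan (1999). The function $\omega$ decreases quickly when households move through many states.

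We also use the operator $\Gamma=K^*K$ on $L^2(\rho)$. If $U,U'$ are independent uniform dates, then $\langle\varphi,\Gamma\psi\rangle=E_0[\varphi(Z_U)\psi(Z_{U'})]$. When $\Gamma$ is compact, its eigenvalues $1=\kappa_1\ge\kappa_2\ge\cdots$ are the canonical correlations of two dated readings of one household (Lancaster 1958). Put $\bar\kappa_J=J^{-1}\sum_{j\le J}\kappa_j$.

### 2.4. A Corrected Quantile Estimator

Suppose $\Gamma$ is compact. Let $I_t$ denote multiplication by the indicator that the date is at most $t$. Let $e_1,e_2,\dots$ be orthonormal eigenfunctions of
$$\bar\Gamma=\Gamma+\int_0^1I_t\Gamma I_t\,dt,$$
in decreasing order of eigenvalue. The stream of household $i$ is summarized by the observable functions
$$L_{iJ}(z)=\sum_{j\le J}\mu_i(e_j)e_j(z).$$
After discarding at most four households, divide the sample into five groups of size $n$. Write $\mathbb P_1,\dots,\mathbb P_5$ for the group averages, and let $f_y(Y)=\tau-1\{Y\le y\}$.

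*Step 1.* Let $\hat\nu$ be $\mathbb P_1L_n$, truncated to $[e^{-\Lambda}/M,M]$. For $i$ in group 5, let $\hat A_i$ be
$$\frac1n\sum_{l\in\text{group }2}(1-s_l)\frac{L_{in}(Z_l^*)}{\hat\nu(Z_l^*)},$$
truncated to $[0,\Lambda]$.

*Step 2.* Put $g_i=s_ie^{\hat A_i}f_y(Y_i)$, $\hat m_J=\mathbb P_5[gL_J]$ and $\tilde\nu=\mathbb P_3L_{n^2}$. Let $\hat h_0$ be $\hat m_n/\hat\nu$, truncated to $[-e^\Lambda,e^\Lambda]$. Set
$$\hat h=\hat h_0+\frac{\hat m_{n^2}-\hat h_0\tilde\nu}{\hat\nu},\qquad 
\hat\Psi_1(y)=\mathbb P_5[g(1-\hat A)]+\mathbb P_4[(1-s)\hat h(Z^*)].$$

*Step 3.* Rotate the groups cyclically to obtain $\hat\Psi_1,\dots,\hat\Psi_5$, and let $\hat\Psi$ be their average. The estimator is
$$\hat q=\int_0^11\{\hat\Psi(y)>0\}\,dy.\tag{2.2}$$

Step 1 estimates the inverse retention probabilities with $n$ terms. Step 2 corrects the weighted quantile score with $n^2$ terms. Step 3 solves the estimating equation by rearrangement (Chernozhukov, Fernández-Val and Galichon 2010). No step requires a consistent estimate of $\lambda$.

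### 2.5. Asymptotic Theory

The first result places no condition on the reference law.

**THEOREM 1.** *Under Assumptions 1–3, for every $P_0$,*
$$\omega(N)\lesssim R_N\lesssim\omega(\sqrt N).$$
*Consequently, $R_N\to0$ if and only if $K:L^\infty(\rho)\to L^1(P_0)$ is compact. Some polynomial rate is attainable if and only if $\omega$ decays polynomially.*

The lower bound holds even if the stream has law exactly $P_0$ and continues to be observed after exit.

For the limiting distribution, let $m_y$ be the $\rho$-density of $E[se^Af_y(Y)\mu]$. Put $h_y=m_y/\nu$ and
$$\chi_y=se^Af_y(Y)+(1-s)h_y(Z^*)-\mu(h_y\lambda).$$

**THEOREM 2.** *Under Assumptions 1–3, if $\Gamma$ is compact, the estimator (2.2) satisfies*
$$\sup_{\mathcal P}E|\hat q-q|\lesssim N^{-1/2}+\bar\kappa_{N^2}^{1/2}+\bar\kappa_N .$$
*If $\kappa_j=o(j^{-1/2})$, then uniformly over $\mathcal P$,*
$$E\Big|\sqrt N(\hat q-q)-\frac1{F'(q)\sqrt N}\sum_{i=1}^N\chi_{iq}\Big|\to0,\qquad 
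\frac{\sqrt NF'(q)(\hat q-q)}{\sigma}\rightsquigarrow\mathcal N(0,1),\tag{2.3}$$
*where $\sigma^2=E[se^{2A}f_q(Y)^2]-\langle h_q^2,\lambda\nu\rangle\ge\tau(1-\tau)$.*

The first term of $\sigma^2$ is the variance of the score weighted by the true inverse probabilities. The estimator is therefore asymptotically at least as precise as that infeasible one. Student intervals based on a fixed number of equal, disjoint batches are uniformly valid and need no variance estimate (Ibragimov and Müller 2010).

**COROLLARY 1.** *Under Assumptions 1–3, (2.3) holds if, under $P_0$, the pair $(Z_U,Z_{U'})$ has a square integrable density with respect to $\rho\otimes\rho$. For real readings with continuous marginal distributions and copula densities $c_{t,u}$, this condition is*
$$\int_0^1\!\!\int_0^1\|c_{t,u}\|_{L^2([0,1]^2)}^2\,dt\,du<\infty .$$

The converse uses a condition that prevents the eigenvalues from being driven by a vanishing fraction of states or households. Call an orthonormal system $\Phi=(\varphi_1,\dots,\varphi_J)$ *$b$-bounded* if $\sum_j\varphi_j^2\le b^2J$, and set
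$$S(\Phi)=E_0\Big[\Big(J^{-1}\sum_{j\le J}(K\varphi_j)^2\Big)^{1/2}\Big].$$

**ASSUMPTION 4 (evenness).** *$\Gamma$ is compact. For some $b$ and every $J$, there is a $b$-bounded system $\Phi$ of at least $J$ functions with $S(\Phi)\ge\bar\kappa_J^{1/2}/b$.*

By the Hölder and Minkowski inequalities, this holds if the eigenfunctions $\varphi_j$ of $\Gamma$ are uniformly bounded and $E_0(K\varphi_j)^4=O(\kappa_j^2)$. Section 3 verifies it directly for fractional streams.

**THEOREM 3.** *Let Assumptions 1–3 hold.*

*(i) For every $P_0$ and every $b$-bounded system $\Phi$ of at least $N^2$ functions, $R_N\gtrsim N^{-1/2}+S(\Phi)/b$. In particular, divide the states into at least $N^2$ cells of equal $\rho$-measure, and let $V$ be the number of cells in which a stream spends positive time. Then*
$$R_N\gtrsim(E_0V)^{-1/2}.\tag{2.4}$$

*(ii) Under Assumption 4, for each $a\in(0,1/2]$,*
$$R_N=O(N^{-a})\iff\kappa_j=O(j^{-a}),$$
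*and the estimator (2.2) then attains this rate.*

Inequality (2.4) explains what the stream contributes. If the state includes a continuously distributed characteristic that never changes, we can arrange $V=1$ and recover the Robins–Ritov impossibility. The same happens for continuous scalar readings if households never change ranks, as one sees by using rank bands as cells. If such readings are constant over each of $T$ fixed waves, then $R_N\gtrsim T^{-1/2}$ for all $N$.

## 3. An Application to Streams with Individual Effects

### 3.1. Model

Let $\phi$ reflect $\mathbb R^d$ into $[0,1]^d$. In each coordinate it is the even, 2-periodic map that equals the identity on $[0,1]$. Let $B^H$ have $d$ independent standard fractional Brownian coordinates with index $H\in(0,1]$. The case $H=1/2$ is Brownian motion, and $H=1$ is a random linear trend. Let $P_H$ be the law of $X_t=\phi(\alpha+B^H_t)$, where the individual effect $\alpha$ is uniform on $[0,2]^d$ and independent of $B^H$. We replace Assumption 3 with the following.

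**ASSUMPTION 5.** *Each $X_t$ has a Lebesgue density in $[1/M,M]$ on $[0,1]^d$, and one of the following holds.*

*(a) The law of $X$ has density at most $M$ with respect to $P_H$.*

*(b) $H=1/2$ and $X_t=\phi(\alpha+\int_0^tb_u\,du+B_t)$. Here $B$ is a Brownian motion in some filtration, $\alpha$ is measurable at date 0, and $b$ is progressively measurable with $|b_u|\le M$.*

Case (a) permits dependence between the individual effect and the shocks. In case (b), the unknown drift may depend on the whole past and on unobserved heterogeneity.

Take $\rho$ to be Lebesgue measure. Let $c_0=1$ and $c_l(t)=\sqrt2\cos(\pi lt)$, and let $c_k(x)$, $k\in\mathbb N_0^d$, be their tensor products. In Section 2.4, use the basis $c_l(t)c_k(x)$, ordered by the *size* $\max(l,|k|_\infty^{1/H})$. The estimator then requires only $H$, $M$ and $\Lambda$.

### 3.2. Results

Suppose a meter reports only at dates $0,1/T,2/T,\dots$, with $T\ge2$, and the exit date is logged. We then apply the same estimator to the recorded stream $X^\circ_t=X_{\lfloor Tt\rfloor/T}$. Attrition now depends on a reading that is never observed. Because $\lambda$ may be discontinuous everywhere, the hazard at the last recorded state need not be close to the true hazard.

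**THEOREM 4.** *Let $a=1/(1+Hd)$, and consider all laws satisfying Assumptions 1, 2 and 5.*

*(i) With a continuous record, the minimax risk is of exact order $N^{-\min(a,1/2)}$, and (2.2) attains it. If $Hd<1$, then (2.3) holds uniformly. The law $P_H$ satisfies Assumption 4.*

*(ii) With $T$ readings, uniformly over the class,*
$$E|\hat q-q|\lesssim N^{-\min(a,1/2)}+\delta_T,\qquad\delta_T=T^{-\min(H,1/2)}(\log T)^{1/2}.$$
*If $Hd<1$ and $\sqrt N\delta_T\to0$, then (2.3) holds uniformly, with the same $\chi_q$ and $\sigma$.*

For scalar streams in case (b), the condition $N\log T/T\to0$ is thus enough for Gaussian inference. With a continuous record and $H=1/2$, the root-$N$ rate survives one additional time-varying determinant of attrition. It is lost with two.

## 4. Conclusions

When a bounded exit hazard depends on the date and the current reading, movement of the stream can take the place of a smooth selection equation. Compactness of the averaging operator is the exact condition for uniform consistency. Under evenness, canonical correlations of order at most $j^{-1/2}$ are the exact condition for the root-$N$ rate.

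Without evenness, our upper and lower rates need not coincide. We have not shown that the variance in (2.3) is efficient or that $\delta_T$ is optimal. Slopes on time-varying regressors and anticipatory exit are outside the model.

## Appendix A. Proofs

Write $\Psi(y)=\tau-F(y)$, and let $\Pi_J$ be the projection onto $e_1,\dots,e_J$. Thus $\langle L_J,\varphi\rangle=\mu(\Pi_J\varphi)$. Given $(X,Y)$, the exit date has density at most $\Lambda$ on $[0,1]$. Hence, for any nonnegative process $G$ determined by $X$,
$$EG_{D\wedge1}\le EG_1+\Lambda\int_0^1EG_t\,dt.\tag{A.1}$$

**Proof of Proposition 1.** Put $A_t=\int_0^t\lambda(Z_u)\,du$. Then $E\mu(\varphi)=E\int_0^1\varphi(Z_t)e^{-A_t}dt$, which gives the bounds on $\nu$. The conditional density of $D$ is $\lambda(Z_t)e^{-A_t}$. A path has countably many jumps, so $Z^*=Z_D$ almost surely, and the first identity follows. The second holds because $A=A_1$ when $s=1$, and $E[s\mid X,Y]=e^{-A_1}$. ∎

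The first lemma uses only the properties it lists, so it will also apply to recorded streams.

**LEMMA 1.** *Let $(\mu,s,Z^*,sY)$ be i.i.d. across households, with $\mu$ a measure of mass at most one. Suppose that $E\mu$ has density $\nu\in[e^{-\Lambda}/M,M]$ and that the first identity in (2.1) holds for some $\lambda\in[0,\Lambda]$. Suppose also that, for $J\in\{n,n^2\}$, all $\varphi$, and numbers $1/J\le\eta_J\lesssim1$,*
$$E\mu(\varphi-\Pi_J\varphi)^2\lesssim\eta_J\|\varphi\|^2,\qquad E\|L_J\|^2\lesssim J\eta_J.\tag{A.2}$$
*Define $A$, $m_y$ and $h_y$ as in the text, and let $\mathcal G$ be generated by groups 1 and 2. There is a $\mathcal G$-measurable $\varepsilon$, not depending on $y$, such that $E\varepsilon^2\lesssim\eta_n+\eta_{n^2}^{1/2}$ and*
$$\hat\Psi_1(y)=\mathbb P_5[se^Af_y]+\mathbb P_4[(1-s)h_y(Z^*)]-\mathbb P_3\mu(h_y\lambda)+r_y,\qquad E[r_y^2\mid\mathcal G]\lesssim\varepsilon^4 .$$

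**Proof.** We drop the subscript $y$. Jensen's inequality gives $E\mu(\varphi)^2\lesssim\|\varphi\|^2$. For a household variable $\xi$ with $|\xi|\lesssim1$, let $m[\xi]$ be the density of $E[\xi\mu]$. Cauchy–Schwarz and (A.2) give
$$|m[\xi]|\le\|\xi\|_\infty\nu,\qquad\|m[\xi]\|^2\lesssim E\xi^2,\qquad\|m[\xi]-\Pi_Jm[\xi]\|^2\lesssim\eta_J.\tag{A.3}$$
A group average of $\xi L_J$ has mean $\Pi_Jm[\xi]$. Therefore
$$E\|\mathbb P[\xi L_J]-m[\xi]\|^2\lesssim\eta_J(1+J/n).\tag{A.4}$$
In particular, $E\|\hat\nu-\nu\|^2\lesssim\eta_n$, since truncation cannot increase the error.

Put $\ell=\lambda\nu/\hat\nu$. This function is bounded, and $\|\ell-\lambda\|\lesssim\|\hat\nu-\nu\|$. Given group 1 and a new household, the untruncated $\hat A$ has mean $\mu(\Pi_n\ell)$ and variance $\lesssim\|L_n\|^2/n$. Since $\mu(\Pi_n\ell)-A=\mu(\ell-\lambda)-\mu(\ell-\Pi_n\ell)$, we obtain $E(\hat A-A)^2\lesssim\eta_n$. Thus
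$$\varepsilon^2=\|\hat\nu-\nu\|^2+E[(\hat A-A)^2\mid\mathcal G]+\eta_n+\eta_{n^2}^{1/2}$$
has the required expectation, and $\varepsilon^2\ge1/n$.

Condition on $\mathcal G$ from now on, and write $\xi\approx\xi'$ when $E(\xi-\xi')^2\lesssim\varepsilon^4$. By (A.3) and (A.4), $|h|\le e^\Lambda$, $\|m[g]-m\|\lesssim\varepsilon$ and $E\|\hat h_0-h\|^2\lesssim\varepsilon^2$. Moreover,
$$\hat h-h=\hat h_0-h+\{\hat m_{n^2}-m-\hat h_0(\tilde\nu-\nu)+(h-\hat h_0)\nu\}/\hat\nu,$$
so $E\|\hat h-h\|^2\lesssim\varepsilon^2+n\eta_{n^2}$. Now decompose $\hat\Psi_1=T_1+T_2+T_3+T_4$, where
$$\begin{aligned}
T_1&=\mathbb P_5[g(1+A-\hat A)],&T_2&=\mathbb P_4[(1-s)\hat h(Z^*)]-\langle\hat h,\lambda\nu\rangle,\\
T_3&=\mathbb P_5[g\,\mu(\Pi_{n^2}\ell-\lambda)],&T_4&=\langle\hat h_0\ell,\hat\nu-\tilde\nu\rangle .
\end{aligned}$$

*First term.* We have $|e^{\hat A}(1+A-\hat A)-e^A|\lesssim(A-\hat A)^2\lesssim1$. The average of these errors has mean $O(\varepsilon^2)$ and variance $O(\varepsilon^2/n)$. Hence $T_1\approx\mathbb P_5[se^Af]$.

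*Second term.* Group 4 is independent of $\hat h$, and $E\|\hat h-h\|^2/n\lesssim\varepsilon^4$. Hence $T_2\approx\mathbb P_4[(1-s)h(Z^*)]-\langle h,\lambda\nu\rangle$.

*Third term.* Its variance is $\lesssim(\eta_{n^2}+\varepsilon^2)/n$. By (A.3), its mean is $\langle\lambda m[g]/\hat\nu,\nu-\hat\nu\rangle+O(\eta_{n^2}^{1/2})$. Since $\|m[g]/\hat\nu-h\|\lesssim\varepsilon$, we get $T_3\approx\langle h\lambda,\nu-\hat\nu\rangle$.

*Fourth term.* The function $w=\hat h_0\ell$ is bounded and independent of group 3, and $E\|w-h\lambda\|^2\lesssim\varepsilon^2$. Write
$$T_4=\langle w,\hat\nu-\nu\rangle+\langle w,\nu-\Pi_{n^2}\nu\rangle-\{\mathbb P_3\mu(\Pi_{n^2}w)-\langle\Pi_{n^2}w,\nu\rangle\}.$$
The first summand is $\approx\langle h\lambda,\hat\nu-\nu\rangle$, and the second is $O(\eta_{n^2}^{1/2})$. Replacing $\Pi_{n^2}w$ by $h\lambda$ in the braces causes a mean square error $\lesssim(\eta_{n^2}+\varepsilon^2)/n$. Hence
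$$T_4\approx\langle h\lambda,\hat\nu-\nu\rangle-\mathbb P_3\mu(h\lambda)+\langle h\lambda,\nu\rangle .$$

The inner products cancel when the four terms are added. ∎

**LEMMA 2.** *Suppose that, for each $r\le5$ and all $y$,*
$$E[(\hat\Psi_r(y)-\Psi(y))^2\mid\mathcal G_r]\lesssim N^{-1}+W_r^2,$$
*where $W_r\ge0$ is $\mathcal G_r$-measurable and $EW_r\lesssim v_N$. Then $E|\hat q-q|\lesssim N^{-1/2}+v_N$. If also $v_N=o(N^{-1/2})$ and $\sup_yE|\hat\Psi(y)-N^{-1}\sum_i\chi_{iy}|\lesssim v_N$, then (2.3) and the formula for $\sigma^2$ hold.*

**Proof.** We have $\hat q-q=\int_0^1(1\{\hat\Psi(y)>0\}-1\{y<q\})\,dy$. The integrand vanishes unless $|\hat\Psi_r(y)-\Psi(y)|\ge|y-q|/M$ for some $r$. By the conditional Chebyshev inequality, its expected absolute value is at most a constant times
$$\min\{1,N^{-1}(y-q)^{-2}\}+\sum_rE\min\{1,W_r^2(y-q)^{-2}\}.\tag{A.5}$$
Integration gives the first claim.

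Put $\bar\chi=N^{-1}\sum_i\chi_{iq}$ and $l(y)=\bar\chi-F'(q)(y-q)$. Then
$$\bar\chi/F'(q)=\int_{\mathbb R}(1\{l(y)>0\}-1\{y<q\})\,dy .$$
Each $\chi_y$ is bounded and has mean $\Psi(y)$, so $E\bar\chi^2\lesssim1/N$. With (A.5), this shows that the region $|y-q|>B/\sqrt N$ contributes $\lesssim(B\sqrt N)^{-1}+v_N$ in expectation to either integral.

By (A.3), $E(\chi_y-\chi_q)^2\lesssim|y-q|$. On the remaining region, therefore,
$$E|\hat\Psi(y)-l(y)|\lesssim v_N+N^{-1/2}|y-q|^{1/2}+|y-q|^2=o(N^{-1/2}).$$
For any $\epsilon>0$, the two integrands differ only if $|l(y)|\le\epsilon/\sqrt N$ or $|\hat\Psi(y)-l(y)|>\epsilon/\sqrt N$. It follows that
$$\limsup_N\sup_P\sqrt N\,E|\hat q-q-\bar\chi/F'(q)|\lesssim1/B+\epsilon .$$
Let $B\to\infty$ and $\epsilon\to0$.

Given $(X,Y)$, the variable $Q=(1-s)h_q(Z^*)-\mu(h_q\lambda)$ is an integral with respect to the compensated exit process. It has conditional mean zero, and $EQ^2=\langle h_q^2,\lambda\nu\rangle$. When $s=1$ it equals $-\mu(h_q\lambda)$, so $E[se^Af_qQ]=-\langle h_q^2,\lambda\nu\rangle$. This gives the formula for $\sigma^2$. Since $E[\chi_q\mid X,Y]=f_q(Y)$, we have $\sigma^2\ge\tau(1-\tau)$. The Berry–Esseen theorem gives uniform normality. ∎

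We turn to lower bounds. Let $x$ denote a path. Call $g(x,z)$ *admissible* if $\|g\|_2\le1/N$ and $g(x,z)=u(x)\cdot v(z)$ for measurable maps $u,v$ into the unit ball of a separable Hilbert space. Put
$$\mathcal B(g)=E_0\int_0^1g(X,Z_t)\,dt,\qquad\beta_N=\sup_{g\text{ admissible}}\mathcal B(g).$$
The norm $\|g\|_2$ pairs a stream with another household's state, whereas $\mathcal B(g)$ pairs it with its own.

**LEMMA 3.** *$\beta_N\ge\omega(N)$.*

**Proof.** Let $\mathcal C$ be the set of finite convex combinations $\sum_jp_j\xi_j(x)\varphi_j(z)$ with $|\xi_j|,|\varphi_j|\le1$. Each has the form $u\cdot v$, with $u=(\sqrt{p_j}\xi_j)_j$ and $v=(\sqrt{p_j}\varphi_j)_j$. In $L^2(P_0\otimes\rho)\times\mathbb R$, the convex set $\{(g,\mathcal B(g)):g\in\mathcal C\}$ is therefore disjoint from the open convex set $\{(g,b):\|g\|_2<1/N,\ b>\beta_N\}$.

Separation gives $(k,c)\ne0$ with $c\ge0$ and
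$$\sup_{g\in\mathcal C}\Big\{c\,\mathcal B(g)-\iint kg\,dP_0\,d\rho\Big\}\le c\beta_N-\|k\|_2/N .$$
If $c=0$, taking $g=0$ forces $k=0$. We may thus set $c=1$, and the left side is then $\|K-k\|_\square$. ∎

**LEMMA 4.** *$R_N\gtrsim\beta_N+N^{-1/2}$.*

**Proof.** *Step 1: a family of laws.* Choose an admissible $g=u\cdot v$ with $\mathcal B(g)\ge\beta_N/2$ and with $u,v$ finite dimensional. This is possible by truncating coordinates, using bounded convergence, and rescaling slightly. Let $\epsilon=\min(\Lambda/4,1/16)$. For vectors $\zeta,\zeta'$, let $X\sim P_0$ and
$$\lambda(z)=\Lambda/2+\epsilon\sin(\epsilon\,v(z)\cdot\zeta').$$
Given $X=x$, let $Y$ be independent of $D$, with density
$$1+\epsilon\,e^{K\lambda(x)-\Lambda/2}\sin(\epsilon\,u(x)\cdot\zeta)(1-2y),\qquad0\le y\le1 .$$
Then $F(y)=y+\theta y(1-y)$, where
$$\theta(\zeta,\zeta')=\epsilon E_0[e^{K\lambda-\Lambda/2}\sin(\epsilon\,u\cdot\zeta)],\qquad|\theta|\le1/2 .$$
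These laws belong to $\mathcal P$. We have $\theta=(\tau-q)/\{q(1-q)\}$, which is Lipschitz on the interval $[2\tau/3,1-2(1-\tau)/3]$ containing $q$. An estimator of $q$ with maximal root mean square error $\Delta$ thus yields a bounded estimator $\hat\theta$ with root mean square error $\lesssim\Delta$.

Let $\mathbb E_\varrho$ denote expectation when $\zeta,\zeta'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$. Put $\mathcal D=\sum_j\partial^2/\partial\zeta_j\partial\zeta_j'$. For smooth $G$ with bounded derivatives, Gaussian interpolation states that
$$\mathbb E_1G-\mathbb E_0G=\int_0^1\mathbb E_\varrho\mathcal DG\,d\varrho.\tag{A.6}$$

*Step 2: the mean of the estimator moves little.* Reveal the whole stream to the statistician. Relative to $P_0$ and Lebesgue measure, one observation has density $p=\lambda(Z_t)e^{-A_t}$ for exit at $t$. For a stayer with outcome $y$, its density is
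$$p=e^{-K\lambda(x)}+\epsilon e^{-\Lambda/2}\sin(\epsilon\,u(x)\cdot\zeta)(1-2y).$$
Thus $p$ is a function of $\zeta$ plus a function of $\zeta'$, and $\mathcal Dp=0$. With the mean-zero scores $S=\nabla_\zeta p/p$ and $S'=\nabla_{\zeta'}p/p$,
$$\mathcal D\prod_ip_i=\Xi\prod_ip_i,\qquad\Xi=\sum_{i\ne l}S_i\cdot S_l' .$$
The density $p$ is bounded away from zero, $S$ is a bounded multiple of $u(X)$, and $\nabla_{\zeta'}\lambda$ is a bounded multiple of $v$. For households 1 and 2, therefore,
$$|S_1\cdot S_2'|\lesssim(1-s_2)|g(X^{(1)},Z_2^*)|+\int_0^1|g(X^{(1)},Z^{(2)}_t)|\,dt .$$
By independence and Proposition 1, $E(S_1\cdot S_2')^2\lesssim\|g\|_2^2\le N^{-2}$.

Two terms of $\Xi$ are uncorrelated unless they involve the same pair of households. Hence $E\Xi=0$ and $E\Xi^2\lesssim1$. The function $G(\zeta,\zeta')=E\hat\theta$ consequently satisfies $|G-\theta|\lesssim\Delta$ and $|\mathcal DG|=|E[(\hat\theta-\theta)\Xi]|\lesssim\Delta$. By (A.6),
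$$|\mathbb E_1\theta-\mathbb E_0\theta|\lesssim\Delta.\tag{A.7}$$

*Step 3: the parameter moves by order $\beta_N$.* Put
$$a(x)=e^{K\lambda(x)-\Lambda/2}\cos(\epsilon\,u(x)\cdot\zeta),\qquad b(z)=\cos(\epsilon\,v(z)\cdot\zeta').$$
Differentiation gives $\mathcal D\theta=\epsilon^4\mathcal B(gab)$. Regard $a(x)$ and $b(z)$ as elements of the $L^2$ space of the Gaussian law. Their norms satisfy $\|a(x)-1\|\le3\epsilon$, $\|b(z)-1\|\le\epsilon$ and $\|b(z)\|\le1$. Write
$$g\,\mathbb E_\varrho[ab]=g+g\,\mathbb E_\varrho[(a-1)b]+g\,\mathbb E_\varrho[b-1].$$
The second term is the inner product of $u\otimes(a-1)$ and $v\otimes b$, and its absolute value is at most $3\epsilon|g|$. It is therefore $3\epsilon$ times an admissible function. In the same way, the third term is $\epsilon$ times an admissible function. The admissible class is symmetric, so
$$\mathbb E_\varrho\mathcal D\theta\ge\epsilon^4(1/2-4\epsilon)\beta_N\ge\epsilon^4\beta_N/4 .$$
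Equations (A.6) and (A.7) now give $\Delta\gtrsim\beta_N$.

*Step 4: absolute error.* Suppose an estimator has maximal mean absolute error $r$. Take the median of three independent copies. Its squared error is at most the sum of the three pairwise products of absolute errors, so its mean square error is at most $3r^2$. Applying Steps 1–3 with $3N$ households gives $r\gtrsim\beta_{3N}\ge\beta_N/3$.

Finally, let $\lambda=0$, and let $Y$ be independent of $X$ with density $1+\theta(1-2y)$, where $\theta\in\{0,(2\sqrt N)^{-1}\}$. The quantiles differ by order $N^{-1/2}$, and the chi-square divergence between the samples is at most $e^{1/12}-1$. The two-point bound gives $R_N\gtrsim N^{-1/2}$. ∎

**Proof of Theorem 1.** Lemmas 3 and 4 give the lower bound. For the upper bound, fix $k$ and put $v_N=\|K-k\|_\square+\|k\|_2/\sqrt N$. Testing with $\varphi=1$ shows that $\|K-k\|_\square\ge1-\|k\|_2$, so $v_N\ge N^{-1/2}$.

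For $0\le j\le N$ and a state $z$ with date $t$, let
$$k_j(X,z)=1\{t\le j/N\}\,E_0[k(X,z)\mid X_u,\ u\le j/N].$$
Conditional expectation is a contraction. Hence $\|k_j\|_2\le\|k\|_2$, and $E_0|KI_{j/N}\varphi-\langle k_j,\varphi\rangle|\le\|K-k\|_\square$ when $|\varphi|\le1$.

Give each household the observable function $L=k_j(X,\cdot)$ with $j=\lfloor N(D\wedge1)\rfloor$. Given $X$, each $j<N$ has probability at most $\Lambda/N$. Thus
$$\sup_{|\varphi|\le1}E|\mu(\varphi)-\langle L,\varphi\rangle|\lesssim v_N,\qquad E\|L\|^2/n\lesssim v_N^2 .$$
Run Step 1 of the estimator with $L$ in place of $L_n$. These bounds give $E\int|\hat\nu-\nu|\,d\rho\lesssim v_N$. Given group 1 and a new household, the untruncated $\hat A$ has mean $\langle L,\lambda\nu/\hat\nu\rangle$ and variance $\lesssim\|L\|^2/n$. It follows that $E|\hat A-A|\lesssim v_N$.

Take every $\hat\Psi_r(y)$ equal to $\mathbb P_5[se^{\hat A}f_y]$. The first part of Lemma 2 applies with $W_r=E[|\hat A-A|\mid\mathcal G]$ and gives $R_N\lesssim v_N$. Minimizing over $k$ proves the upper bound.

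It remains to show that $\omega(x)\to0$ exactly when $K$ is compact. Square integrable kernels define compact operators from $L^\infty$ to $L^1$. If $\omega(x)\to0$, then $K$ is a norm limit of such operators and is compact.

Conversely, suppose $K$ is compact. Take increasing finite partitions that generate the $\sigma$-field of path space. The corresponding conditional expectations converge strongly to the identity in $L^1(P_0)$, and hence uniformly on $\{K\varphi:|\varphi|\le1\}$. Each of them, composed with $K$, has a bounded kernel. On a cell $B$ of positive probability, that kernel is the $\rho$-density of $\varphi\mapsto E_0[K\varphi\mid B]$, which is at most $1/P_0(B)$. Therefore $\omega(x)\to0$. ∎

**Proof of Theorem 2 and Corollary 1.** Since $\Gamma$ is compact and $I_t$ is strongly continuous, $t\mapsto I_t\Gamma I_t$ is norm continuous. Hence $\bar\Gamma$ is compact. By (A.1), $E\mu(\varphi)^2\lesssim\langle\varphi,\bar\Gamma\varphi\rangle$.

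The $j$-th eigenvalue of $I_t\Gamma I_t$ is at most $\kappa_j$. Ky Fan's maximum principle therefore gives $\sum_{j\le J}\langle e_j,\bar\Gamma e_j\rangle\le2J\bar\kappa_J$. In particular, the $(J+1)$-th eigenvalue of $\bar\Gamma$ is at most $2\bar\kappa_J$. This proves (A.2) with $\eta_J=\bar\kappa_J\in[1/J,1]$.

Apply Lemma 1 to each rotation. The five linear terms average to the sample mean of $\chi_y$, up to $O(1/N)$ for discarded households. Because $J\bar\kappa_J$ is nondecreasing, we may replace $n$ by $N$ in the bounds. Lemma 2 with $W_r=\varepsilon_r^2$ and $v_N=\bar\kappa_N+\bar\kappa_{N^2}^{1/2}$ gives the risk bound. If $\kappa_j=o(j^{-1/2})$, then $v_N=o(N^{-1/2})$, and (2.3) follows.

In the corollary, the density of $(Z_U,Z_{U'})$ is the kernel of $\Gamma$, so $\sum_j\kappa_j^2<\infty$. Monotonicity then gives $j\kappa_j^2\to0$. ∎

**Proof of Theorem 3.** Let $\Phi$ have $J\ge N^2$ elements. Put $v=(\varphi_j)_{j\le J}/(b\sqrt J)$ and $u=Kv/|Kv|$, with $u=0$ where $Kv=0$. Orthonormality gives $b\ge1$ and $\|u\cdot v\|_2^2\le1/(b^2J)$. Thus $u\cdot v$ is admissible, and $\mathcal B(u\cdot v)=S(\Phi)/b$. Lemma 4 gives the first bound.

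For cells $B_j$ of equal measure, take $\varphi_j=\sqrt J\,1_{B_j}$ and $b=1$. The occupation times $K1_{B_j}$ sum to one, so their squares sum to at least $1/V$. Jensen's inequality gives $S(\Phi)\ge(E_0V)^{-1/2}$.

For (ii), suppose $\kappa_j=O(j^{-a})$. Then $\bar\kappa_J=O(J^{-a})$, and Theorem 2 gives the rate. Conversely, Assumption 4 and part (i) give $\kappa_{N^2}^{1/2}\lesssim b^2R_N$. Since $\kappa_j$ is nonincreasing, $R_N=O(N^{-a})$ implies $\kappa_j=O(j^{-a})$. ∎

**Proof of Theorem 4.** Proposition 1 remains true, since its proof needs only the bounds on the marginal densities.

*Step 1: a covariance bound.* Put $\gamma_k(u)=\exp(-\pi^2|k|^2|u|^{2H}/2)$. We claim that, for finitely many finite signed measures $\sigma_k$ on $[0,1]$,
$$E\Big(\sum_k\int c_k(X_u)\,\sigma_k(du)\Big)^2\lesssim\sum_k\iint\gamma_k(u-v)\,\sigma_k(du)\,\sigma_k(dv).\tag{A.8}$$
Under $P_H$, integrating first over $\alpha$ gives $E[c_k(X_u)c_{k'}(X_v)]=1\{k=k'\}\gamma_k(u-v)$. The two sides are then equal, which settles case (a).

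In case (b), let $\tilde X$ be the unreflected process and set
$$w(t,x)=\sum_kc_k(x)\int_{[t,1]}\gamma_k(u-t)\,\sigma_k(du).$$
Apply Itô's formula to $e^{\pi^2|k|^2t/2}c_k(\tilde X_t)$ and integrate against $\sigma_k$. The sum in (A.8) becomes
$$w(0,\tilde X_0)+\int_0^1\nabla w(t,\tilde X_t)\cdot d\tilde X_t .$$
Both $w^2$ and $|\nabla w|^2$ are unchanged by reflection. The bounds on the drift and the densities therefore make the second moment $\lesssim\int w(0,x)^2dx+\iint|\nabla w|^2\,dx\,dt$. Under $P_{1/2}$, the second moment equals this last expression, and it also equals the right side of (A.8). This proves the claim.

Below we write $\varphi(t,x)=\sum_k\psi_k(t)c_k(x)$. Bounds for finite sums extend to $L^2$ because the marginal densities are bounded. We use $\int_{\mathbb R}|\gamma_k'|\le2$ and, for $k\ne0$, $\int_{\mathbb R}\gamma_k\lesssim|k|^{-1/H}$.

*Step 2: approximation.* Suppose $\varphi$ contains only basis functions of size at least $R\ge1$. We claim that
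$$\sup_tE\Big(\int_0^t\varphi(Z_u)\,du\Big)^2\lesssim\|\varphi\|^2/R.\tag{A.9}$$
Use (A.8) with $\sigma_k(du)=\psi_k(u)1\{u\le t\}\,du$. If $|k|_\infty^{1/H}\ge R$, Young's inequality bounds the $k$-th term by a constant times $\|\psi_k\|^2/R$.

Otherwise $\psi_k$ contains only cosines of order at least $R$. Its primitive $G$, with $G(0)=0$, then satisfies $\|G\|\lesssim\|\psi_k\|/R$ and $\sup G^2\lesssim\|\psi_k\|^2/R$. Integration by parts gives
$$\int_0^t\psi_k(v)\gamma_k(u-v)\,dv=G(t)\gamma_k(u-t)+\int_0^tG(v)\gamma_k'(u-v)\,dv .$$
At $u=t$ this is at most $3\sup|G|$ in absolute value. Multiplying by $\psi_k(u)$ and integrating over $[0,t]$ therefore gives at most $3\sup G^2+2\|\psi_k\|\|G\|$. This proves (A.9).

The number of indices of size at most $R$ is of order $R^{1+Hd}$. By (A.1) and (A.9), the first part of (A.2) holds with $\eta_J=J^{-a}$, and $E\mu(e_j)^2\lesssim j^{-a}$. Since $a<1$, summation gives the second part. Lemmas 1 and 2 yield the upper bound and the limit law in (i).

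*Step 3: the lower bound.* Take $P_0=P_H$. Given $J$, let $R=\lceil J^a\rceil$. Divide time into $R$ equal intervals and each spatial coordinate into $\lceil R^H\rceil$ equal intervals. There are at least $J$ cells.

During one time interval, the stream stays within $R^{-H}\xi$ of its initial position in each coordinate, where $\xi$ is distributed as $\sup_{t\le1}|B_t^H|_\infty$. It thus meets at most $(4\xi+2)^d$ cells, and $E_0V\lesssim J^a$. With $J=N^2$, Theorem 3(i) gives the lower bound. The laws used there have stream law $P_H$, so they belong to the present class.

By (A.9) and the min–max principle, $\Gamma$ is compact and $\bar\kappa_J\lesssim J^{-a}$. The same cells therefore verify Assumption 4.

*Step 4: discretization.* A circle marks objects computed from the recorded stream. We first show that
$$E\{\mu^\circ(\varphi)-\mu(\varphi)\}^2\lesssim\|\varphi\|^2/T.\tag{A.10}$$
Bounds of this kind for Markov processes appear in Altmeyer and Chorowski (2018).

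Let $\sigma_k$ be $\psi_k(u)1\{u\le t\}\,du$ minus its image under $u\mapsto\lfloor Tu\rfloor/T$. Let $b_j$ be the integral of $|\psi_k|$ over $[j/T,(j+1)/T)$. On that interval, $\sigma_k$ has mass zero and total variation at most $2b_j$, and its distribution function is bounded by $b_j$.

Put $w_j=\int_{|x-j/T|\le1/T}|\gamma_k'(x)|\,dx$, so that $\sum_jw_j\le4$. Integration by parts bounds the $k$-th term in (A.8) by
$$2\sum_{j,j'}b_jb_{j'}w_{j-j'}\le8\sum_jb_j^2\le8\|\psi_k\|^2/T .$$
Together with (A.1), this proves (A.10).

Next define $[\varphi]^2=\int_0^1E\{\varphi(Z_t^\circ)-\varphi(Z_t)\}^2dt$. Applying (A.8) to differences of point masses gives
$$[\varphi]^2\lesssim\sum_k\|\psi_k\|^2\min(1,|k|^2T^{-2H}).$$
For bounded $\xi$, (A.1) and (A.9) show that the part of $m[\xi]$ of size at least $R$ has squared norm $\lesssim1/R$. Summing over dyadic $R$ yields
$$[m[\xi]]^2\lesssim\sum_{R=1,2,4,\dots}R^{-1}\min\{1,(R/T)^{2H}\}\lesssim\delta_T^2.\tag{A.11}$$
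This applies to $\nu$ and $m_y$. Since they are bounded and $\nu$ is bounded away from zero, $[h_y]\lesssim\delta_T$ as well.

*Step 5: the recorded stream.* The density $\nu^\circ$ satisfies the same bounds as $\nu$. The recorded exit state has a density at most $\Lambda\nu^\circ$, which we write as $\lambda^\circ\nu^\circ$. By (A.10), the recorded data satisfy the hypotheses of Lemma 1 with $\lambda^\circ$ and $\eta_J=J^{-a}+1/T$. It remains to compare $\chi_y^\circ$ with $\chi_y$.

Let $\psi$ be either $1$ or $h_y$. Let $\xi$ be the sign of $\mu(\psi(\lambda^\circ-\lambda))$, and put $u=\psi\,m[\xi]/\nu$. This function is bounded, and $[u]\lesssim\delta_T$ by (A.11). Using (A.10),
$$\begin{aligned}
E|\mu(\psi(\lambda^\circ-\lambda))|&=\langle u,\lambda^\circ\nu^\circ-\lambda\nu\rangle+\langle u\lambda^\circ,\nu-\nu^\circ\rangle\\
&=E[(1-s)\{u(Z_D^\circ)-u(Z_D)\}]+E(\mu-\mu^\circ)(u\lambda^\circ)\\
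&\lesssim[u]+T^{-1/2}\lesssim\delta_T .
\end{aligned}$$
Taking $\psi=1$ and using (A.10) gives $E|A^\circ-A|\lesssim\delta_T$. Testing against bounded functions then shows that $\nu^\circ-\nu$ and $m_y^\circ-m_y$ have $L^1(\rho)$ norms $\lesssim\delta_T$. Hence so does $h_y^\circ-h_y$.

The exit terms of $\chi_y^\circ$ and $\chi_y$ therefore differ in $L^1$ by at most a constant times $\int|h_y^\circ-h_y|\,d\rho+[h_y]\lesssim\delta_T$. For the last terms, write
$$\mu^\circ(h_y^\circ\lambda^\circ)-\mu(h_y\lambda)=(\mu^\circ-\mu)(h_y^\circ\lambda^\circ)+\mu((h_y^\circ-h_y)\lambda^\circ)+\mu(h_y(\lambda^\circ-\lambda)).$$
Each summand has expected absolute value $\lesssim\delta_T$. Thus $\sup_yE|\chi_y^\circ-\chi_y|\lesssim\delta_T$.

Lemma 2 now applies with $W_r=\varepsilon_r^2+\delta_T$ and $v_N=N^{-a}+\delta_T$, which proves (ii). ∎
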